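# A Short Convergence Proof for a Discrete-Time Projection Neural Network for Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the convergence theorem of Xu, Liu, and Huang for their discrete-time projection neural network, which solves a basis pursuit denoising problem with a full row rank dictionary and a weight λ > 0. The activation function is handled by one inequality between real numbers, checked in two cases according to signs. No projection inequality, function value estimate, or invariance principle enters the convergence analysis. Lyapunov stability and convergence from every initial point are obtained for all step sizes 0 < α < 2/(1 + 2λ), a range that contains the original one, 0 < α < 1/[2(1 + λ)]. An example shows that stability can fail for α > 4/(2 + 3λ).**

***Index Terms*—Global convergence, Lyapunov function, projection neural network, sector condition, sparse signal reconstruction.**

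## I. Introduction

Sparse signal reconstruction asks for a vector $x\in\mathbb R^n$ with few nonzero entries that explains measurements $b=Ax$. It is commonly approached through $L_1$-minimization [2], for which projection neural networks provide simple solvers [3]. Let $A\in\mathbb R^{m\times n}$ have full row rank, and put
$$P=A^T(AA^T)^{-1}A,\qquad q=A^T(AA^T)^{-1}b .$$
Xu, Liu, and Huang [1] considered the basis pursuit denoising problem
$$\text{minimize}\quad \tfrac12\|Px-q\|^2+\lambda\|x\|_1, \tag{1}$$
where $\lambda>0$ and $\|\cdot\|$ is the Euclidean norm. They designed a discrete-time network for (1). Their main result [1, Theorem 2] is that the network is Lyapunov stable and globally convergent when its step size satisfies $0<\alpha<1/[2(1+\lambda)]$. The proof combines three convexity inequalities, three projection inequalities, a Lipschitz estimate, and LaSalle's invariance principle.

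Several related methods have been analyzed in the optimization literature. The network evaluates its multiplier twice per step, as does the predictor–corrector method of Chen and Teboulle [4], which Becker [5] identified with a proximal point algorithm. It can also be read as taking alternating gradient steps on the proximal augmented Lagrangian of [6], and is thus a relative of the linearized augmented Lagrangian method [7]. The shortest earlier technique known to us for two projections from a common base point is that of Nemirovski [8, Lemma 3.1], which also appears in [9, Lemma 3.1]. It combines the variational inequalities of the projected points. In continuous time, Qu and Li [10, Lemma 3] used a scalar sector property of the projection to study primal–dual dynamics with a strongly convex objective.

This paper keeps the Lyapunov function of [1] and replaces the projection estimates by a scalar inequality with a two-line proof. The inequality uses only that the shifted activation function is 1-Lipschitz and takes values between zero and its argument. One expansion of a square then shows that the Lyapunov function decreases. The same computation more than doubles the step size range proved in [1]. No result of [1] is assumed.

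Section II contains the model and the convergence theorem. Section III compares the argument with earlier ones and examines the step size, and Section IV concludes.

## II. Discrete-Time Projection Neural Network

This section establishes the scalar inequality, describes the equilibrium points, and proves stability and convergence.

### A. Projection Operator

The activation function is
$$g(r)=\max\{-1,\min\{r,1\}\},\qquad r\in\mathbb R .$$
Applied to each component of a vector, it is the projection onto $[-1,1]^n$. Since $g$ is nondecreasing and 1-Lipschitz, every shift $\psi(r)=g(r_0+r)-g(r_0)$ satisfies the hypotheses of the next lemma.

*Lemma 1:* Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and suppose that $\psi(r)$ lies between $0$ and $r$, endpoints included, for every $r$. Then
$$\psi(s)^2+\psi(t)^2\le 2t\,\psi(s)+(t-s)^2,\qquad \forall\, s,t\in\mathbb R. \tag{2}$$

*Proof:* Write $a=\psi(s)$ and $c=\psi(t)$. If $st\ge0$, then $a(t-c)\ge0$, so
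$$a^2+c^2=2ac+(c-a)^2\le 2at+(t-s)^2 .$$
If $st<0$, then $a$ lies between $s$ and $t$, so
$$a^2+c^2\le a^2+t^2=2at+(t-a)^2\le 2at+(t-s)^2 .\qquad\blacksquare$$

### B. Neural Network Modeling

The network of [1], with step size $\alpha>0$, is
$$\begin{cases}x_{k+1}=x_k-\alpha\big(Px_k-q+\lambda g(y_k+x_k)\big)\\ y_{k+1}=g(y_k+x_{k+1}).\end{cases} \tag{3}$$
Its equilibrium points are exactly the solutions $(x^*,y^*)$ of
$$Px^*-q+\lambda y^*=0,\qquad y^*=g(y^*+x^*). \tag{4}$$
By definition, $P=P^T=P^2$ and $Pq=q$. The following statement is the usual optimality condition, as in [1, Theorem 1], together with existence.

*Theorem 1:* A vector $x^*$ solves (1) if and only if (4) holds for some $y^*$. Moreover, (3) has an equilibrium point.

*Proof:* The equation $y_i=g(y_i+x_i)$ means that either $x_i=0$ and $|y_i|\le1$, or $x_i\ne0$ and $y_i=\operatorname{sign}x_i$. Thus $y=g(y+x)$ means $y\in\partial\|x\|_1$. The quadratic term of (1) has gradient $Px-q$, and subdifferentials of finite convex functions add [11, Theorem 23.8]. Hence (4) holds for some $y^*$ exactly when $0$ is a subgradient of the objective at $x^*$, that is, when $x^*$ is a minimizer. A minimizer exists because the objective is continuous and at least $\lambda\|x\|_1$. ■

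### C. Convergence Analysis

Fix any equilibrium point $(x^*,y^*)$, and denote the errors and the increment by
$$u_k=x_k-x^*,\quad v_k=y_k-y^*,\quad w_k=g(y_k+x_k)-y^*,\quad d_k=x_{k+1}-x_k .$$

*Lemma 2:* For all $\alpha,\lambda>0$, every trajectory of (3) satisfies

(i) $\|u_{k+1}\|^2-\|u_k\|^2\le-(1-\alpha/2)\|d_k\|^2-2\alpha\lambda\,w_k^Tu_{k+1}$,

(ii) $\|v_{k+1}\|^2-\|v_k\|^2\le\|d_k\|^2-\|v_k-w_k\|^2+2\,w_k^Tu_{k+1}$.

Part (i) comes from expanding a square, and part (ii) is Lemma 1 summed over the components. Both computations are written out in the Appendix.

*Theorem 2:* Let $A$ have full row rank, $\lambda>0$, and
$$0<\alpha<\frac{2}{1+2\lambda}. \tag{5}$$
Then every equilibrium point of (3) is Lyapunov stable. For all $x_0,y_0\in\mathbb R^n$, the sequence $(x_k,y_k)$ converges to an equilibrium point, and the limit of $x_k$ solves (1). In particular, these conclusions hold for $0<\alpha<1/[2(1+\lambda)]$.

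*Proof:* Take any equilibrium point $(x^*,y^*)$, which exists by Theorem 1, and let
$$V_k=\|x_k-x^*\|^2+\alpha\lambda\|y_k-y^*\|^2 .$$
Add $\alpha\lambda$ times (ii) to (i). The inner products cancel, leaving
$$V_{k+1}-V_k\le-\Big(1-\frac\alpha2-\alpha\lambda\Big)\|d_k\|^2-\alpha\lambda\|y_k-g(y_k+x_k)\|^2 . \tag{6}$$
By (5), the factor in parentheses is positive, so $V_k$ is nonincreasing. Since $V_k^{1/2}$ is the distance to $(x^*,y^*)$ in a fixed norm, this point is stable and the trajectory is bounded.

Summing (6) over $k$ gives $d_k\to0$ and $y_k-g(y_k+x_k)\to0$. Let $(\bar x,\bar y)$ be the limit of a convergent subsequence. By continuity and (3),
$$\bar y=g(\bar y+\bar x),\qquad P\bar x-q+\lambda\bar y=0,$$
so $(\bar x,\bar y)$ is an equilibrium point. We may therefore take it as $(x^*,y^*)$. Then $V_k$ is nonincreasing and has a subsequence tending to zero, so $V_k\to0$. Thus $(x_k,y_k)\to(\bar x,\bar y)$, and $\bar x$ solves (1) by Theorem 1. ■

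*Remark 1:* The last paragraph is the standard argument for Fejér monotone sequences [12, Ch. 5]. The reference point is chosen a second time because equilibrium points need not be unique.

## III. Comparison With Earlier Results

### A. Method of Proof

Let $z_k=g(y_k+x_k)$. Carried over to (3), the technique of [8], [9] starts from the characterization of a projection by a variational inequality and applies it three times:
$$\begin{aligned}(y_k+x_k-z_k)^T(y_{k+1}-z_k)&\le0,\\ (y_k+x_{k+1}-y_{k+1})^T(y^*-y_{k+1})&\le0,\\ (x^*)^T(z_k-y^*)&\le0 .\end{aligned}$$
One adds these, converts two inner products into three squared distances each, and completes a square. The outcome is again Lemma 2(ii), so that estimate is of a known type.

The contribution here is its derivation from the sign argument of Lemma 1, which we have not found in the literature. This derivation dispenses with all three variational inequalities and their recombination. It does rely on $g$ acting componentwise, as it does in [1], whereas the longer route applies to projections onto arbitrary closed convex sets.

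The bound on the quadratic term in Lemma 2(i) is the familiar estimate for a cocoercive gradient. Condition (5), written as $1/\alpha-\lambda>1/2$, has the form of Condat's condition [13] for a related method that extrapolates in place of the second projection.

### B. Range of the Step Size

*Example 1:* Let $A=(1,\,0)$ and $b=0$, so that the origin is an equilibrium point. If the second components of $x_0$ and $y_0$ vanish, they remain zero. Near the origin, each step multiplies the pair of first components by
$$M=\begin{pmatrix}1-\alpha-\alpha\lambda&-\alpha\lambda\\ 1-\alpha-\alpha\lambda&1-\alpha\lambda\end{pmatrix},\qquad \det(I+M)=4-2\alpha-3\alpha\lambda .$$
If $\alpha>4/(2+3\lambda)$, this determinant is negative, so $M$ has a real eigenvalue below $-1$. The origin is then unstable.

Consequently, a bound valid for all $A$ and $b$ cannot exceed the one in (5) by a factor of $4/3$ or more. For the weight $\lambda=0.01$ used in [1], the original bound is about $0.495$, the bound (5) is about $1.961$, and Example 1 is unstable above approximately $1.970$. Step sizes from $2/(1+2\lambda)$ to $4/(2+3\lambda)$ are not decided here.

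## IV. Conclusion

The convergence theorem of [1] has been reduced to a scalar inequality, an expansion of a square, and the standard Fejér argument. The proof retains all the conclusions of that theorem for arbitrary initial points, and it extends them to $0<\alpha<2/(1+2\lambda)$.

## Appendix

*Proof of Lemma 2:*

(i) From (3) and (4), $u_{k+1}-u_k=d_k=-\alpha(Pu_k+\lambda w_k)$. Hence
$$\begin{aligned}\|u_{k+1}\|^2-\|u_k\|^2&=-\|d_k\|^2+2d_k^Tu_{k+1}\\&=-\|d_k\|^2-2\alpha\,u_k^TPu_{k+1}-2\alpha\lambda\,w_k^Tu_{k+1}.\end{aligned}$$
This gives (i), because $P$ is an orthogonal projection and therefore
$$-4u_k^TPu_{k+1}=\|Pd_k\|^2-\|P(u_k+u_{k+1})\|^2\le\|d_k\|^2 .$$

(ii) For $r\in\mathbb R^n$, put $\psi(r)=g(y^*+x^*+r)-g(y^*+x^*)$. By (3) and (4),
$$w_k=\psi(v_k+u_k),\qquad v_{k+1}=\psi(v_k+u_{k+1}).$$
Apply Lemma 1 to each component, with $s=v_k+u_k$ and $t=v_k+u_{k+1}$, and sum:
$$\|w_k\|^2+\|v_{k+1}\|^2\le2w_k^T(v_k+u_{k+1})+\|d_k\|^2 .$$
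Subtracting $\|w_k\|^2+\|v_k\|^2$ from both sides gives (ii). ■
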